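# A short proof of solution differentiability for parametric control problems with a mixed control–state constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maurer and Pesch showed that a local minimum of a nonlinear control problem with a scalar control and one mixed control–state constraint depends differentiably on a Banach space parameter. They assume $C^2$ data, regularity of the Hamiltonian and of the constraint, finitely many non-tangential junctions, strict complementarity, a regular shooting matrix, and a bounded solution of a Riccati equation satisfying a terminal inequality.

We prove their theorem under the same hypotheses without invoking any sufficiency theorem. The constraint $C\le0$ is rewritten as $(e^{KC}-1)/K\le0$. For large $K$, the Riccati equation of unconstrained type for the rewritten problem is close to the given one and is therefore solvable. Taylor's formula then yields weak local optimality, with a quadratic growth estimate that is uniform in the parameter.

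**Keywords:** Parametric optimal control, mixed constraints, solution differentiability, shooting, Riccati equation, exponential rescaling.

## 1. Introduction

Let $p$ range over a Banach space $P$. We study the problem $OC(p)$ of minimizing

$$J(x,u,p)=g(x(b),p)+\int_a^bL(x(t),u(t),p)\,dt \tag{1}$$

under the constraints

$$\dot x=f(x,u,p)\ \text{ a.e.},\qquad x(a)=\varphi(p),\qquad \psi(x(b),p)=0, \tag{2}$$

$$C(x(t),u(t),p)\le0\ \text{ a.e.} \tag{3}$$

Here $x\in\mathbb R^n$, $\psi$ has $r$ components, and $u$ and $C$ are scalar. All data are of class $C^2$ on open sets. Competing controls may be any bounded measurable functions. A *local minimum* is a weak one, that is, local in the supremum norm of $(x,u)$. A star denotes transposition.

Our aim is a simpler proof of Theorem 5.1 of Maurer and Pesch 1994. That theorem embeds a solution of $OC(p_0)$ into a differentiable family of local minima of $OC(p)$. It is restated in full as Theorem 5.1 below.

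**Proofs by shooting.** Maurer and Pesch 1994, 1995 construct extremals from a shooting system whose unknowns include the junction points. They obtain optimality by quoting second order sufficient conditions (SSC) from Maurer and Pickenhain 1995. Malanowski and Maurer 1996 extend this approach to vector-valued constraints with the help of parametric programming. Bonnans and Hermant 2009 analyze shooting when pure state constraints are also present. For stability theory in function spaces, see Dontchev, Hager, Poore and Yang 1995.

**The sufficiency theory behind these proofs.** Most of the difficulty lies in the quoted SSC. They come from a quadratic function satisfying a Hamilton–Jacobi inequality, which is verified through a family of constrained finite-dimensional programs; see Pickenhain 1992, Maurer and Pickenhain 1995, and also Zeidan 1994.

The delicate places are the junctions. On a boundary arc, the Riccati equation controls only directions tangent to the constraint. The multiplier has to take care of the normal direction, but it tends to zero at a junction. A customary remedy is to treat separately the times at which the multiplier lies below a threshold; see the survey Osmolovskii and Veliov 2024.

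**Rescaling the constraint.** We use instead the function $(e^{KC}-1)/K$ from the exponential multiplier method (Kort and Bertsekas 1972, Tseng and Bertsekas 1993). Convexifying a Lagrangian by a penalty or a rescaling is a known device: see Hestenes 1969 and Polyak 1992, and Rupp 1972 and Hager 1990 for multiplier methods in control. The quadratic verification function is taken from the SSC literature above. What we add is the observation that the rescaling changes the Riccati equation by one explicit term, formula (18), which tends to zero in $L^1$. The proof has two steps.

*First step.* Sections 2 and 3 construct the extremals. This is the shooting argument of Maurer and Pesch, rearranged so that each junction point is found from a scalar equation before shooting begins.

*Second step.* Section 4 produces one $C^1$ matrix function for which the relevant Hessian is positive definite in *all* directions, on the whole time interval. Section 5 uses this same function for every $p$ near $p_0$. No thresholds, constrained auxiliary programs or coercivity arguments in function spaces are needed.

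The only results taken for granted are the implicit function theorem, $C^1$ dependence of solutions of ODEs on their data, Gronwall's inequality, dominated convergence and Taylor's formula. Section 6 gives an example.

## 2. The boundary value problem and the assumptions

Put $z=(x,\lambda)$ and

$$H=L+\lambda^*f,\qquad \tilde H=H+\mu C .$$

The nominal data are a feasible pair $(x_0,u_0)$ of $OC(p_0)$, an adjoint function $\lambda_0$ and a multiplier $\nu_0\in\mathbb R^r$. We write $z_0=(x_0,\lambda_0)$.

**Arc structure.** Junction points $a<t_1^0<\dots<t_m^0<b$ divide $[a,b]$ into closed intervals $I_0,\dots,I_m$. These are alternately *interior arcs* and *boundary arcs*. The set on which $C(x_0,u_0,p_0)=0$ is the union of the boundary arcs. Maurer and Pesch write out the case $m=2$ with boundary arc $I_1$.

**Regularity on the arcs.**

**(A1)** $H_{uu}>0$ along the interior arcs. For $(z,p)$ in an open set containing these arcs, $u\mapsto H(x,u,\lambda,p)$ has a unique minimizer $u_I(z,p)$, which is of class $C^1$.

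**(A2)** $C_u\ne0$ along the boundary arcs. For $(x,p)$ in an open set containing these arcs, $C(x,u,p)=0$ has a unique solution $u_B(x,p)$, which is of class $C^1$.

We shrink the two open sets so that $H_{uu}>0$ at $u_I$ and $C_u\neq0$ at $u_B$ throughout. Define

$$\mu_B(z,p)=-\frac{H_u}{C_u}\Big|_{u=u_B(x,p)},\qquad \sigma(z,p)=C(x,u_I(z,p),p). \tag{4}$$

The control and the multiplier are $(u,\mu)=(u_I,0)$ on interior arcs and $(u,\mu)=(u_B,\mu_B)$ on boundary arcs. In both cases $\tilde H_u=0$ and $\mu C=0$. Substituting these two choices into $(f,-\tilde H_x^*)$ gives $C^1$ vector fields $F_I(z,p)$ and $F_B(z,p)$.

**The problem $BVP(p)$.** We seek a continuous function $z$, a vector $\nu$ and junction points $t_1,\dots,t_m$ such that

$$\dot z=F_I(z,p)\ \text{ on interior arcs},\qquad \dot z=F_B(z,p)\ \text{ on boundary arcs}, \tag{5}$$

$$x(a)=\varphi(p),\qquad \psi(x(b),p)=0,\qquad \lambda(b)=(g+\nu^*\psi)_x^*(x(b),p), \tag{6}$$

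$$\sigma(z(t_i),p)=0,\qquad i=1,\dots,m. \tag{7}$$

The nominal data are assumed to solve $BVP(p_0)$, with control $u_0$ and multiplier $\mu_0$. The remaining assumptions are the following.

**(A3)** At each $t_i^0$, the derivative of $C(x_0(t),u_0(t),p_0)$ from the side of the interior arc is nonzero.

**(A4)** $\operatorname{rank}\psi_x(x_0(b),p_0)=r$.

**(SC)** $\mu_0(t)>0$ at every point of a boundary arc that is not a junction point.

**Behavior at a junction.** At $(z_0(t_i^0),p_0)$ we have $u_I=u_B$, by (7) and the uniqueness in (A2). At nearby points $(z,p)$, the mean value theorem and $H_u(u_I)=0$ give

$$\sigma=C_u(u')\,(u_I-u_B),\qquad \mu_B\,C_u(u_B)=H_{uu}(u'')\,(u_I-u_B),$$

where $u'$ and $u''$ lie between $u_I$ and $u_B$. Here $H_{uu}(u'')>0$, and $C_u(u')$ and $C_u(u_B)$ are nonzero with the same sign. Hence, near each junction,

$$\operatorname{sign}\mu_B=\operatorname{sign}\sigma,\qquad\text{and}\qquad \sigma=0\ \Longrightarrow\ u_I=u_B,\ \ \mu_B=0,\ \ F_I=F_B. \tag{8}$$

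In particular, $u_0$ and $\mu_0$ are continuous and $z_0$ is $C^1$. So (A3) says that $\sigma(z_0(t),p_0)$ has a nonzero derivative at $t_i^0$.

## 3. Shooting for a family of extremals

Let $q=(s,p)$ be close to $q_0=(\lambda_0(a),p_0)$. Let $z^0(t,q)$ solve the equation (5) of the first arc, with $z^0(a,q)=(\varphi(p),s)$.

Suppose that $z^{i-1}$ has been defined and is $C^1$ near $I_{i-1}\times\{q_0\}$. By (A3) and the implicit function theorem, the scalar equation

$$\sigma(z^{i-1}(t,q),p)=0$$

has a $C^1$ solution $t=t_i(q)$ with $t_i(q_0)=t_i^0$. Let $z^i(t,q)$ solve the equation of the next arc and agree with $z^{i-1}$ at $t_i(q)$. It is $C^1$ near $I_i\times\{q_0\}$. Joining these pieces at the times $t_i(q)$ gives a solution $z(t,q)$ of (5) and (7).

**Smoothness.** The difference $D=z^i-z^{i-1}$ vanishes at $(t_i(q),q)$, and so does $D_t$, by (8). Differentiating $D(t_i(q),q)=0$ shows that $D_q$ vanishes there too. Adjacent pieces thus agree to first order, and $z$ is $C^1$ in $(t,q)$.

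By (8), the associated $u$ and $\mu$ are continuous in $(t,q)$. They are $C^1$ for $t\ne t_i(q)$.

**Signs.** Choose a small time window around each $t_i^0$. For $q$ near $q_0$, the function $\sigma(z(t,q),p)$ is strictly monotone on this window, in the same direction as for $q_0$, and it vanishes at $t_i(q)$. It is therefore negative on the interior side of $t_i(q)$ and positive on the boundary side. This means $C<0$ on the interior side and, by (8), $\mu>0$ on the boundary side.

Outside the windows, the nominal inequalities $C<0$ and $\mu_0>0$ hold on compact sets, so they persist for $q$ near $q_0$.

**The shooting matrix.** The derivative $(y,\eta)=z_s(\cdot,q_0)$ is continuous. It starts from $y(a)=0$, $\eta(a)=I$ and solves the linearization of (5),

$$\dot y=Ay+B\eta,\qquad \dot\eta=Wy-A^*\eta . \tag{9}$$

The coefficients are found by differentiating $H_u=0$ on interior arcs, and $C=0$ and $\tilde H_u=0$ on boundary arcs. On interior arcs,

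$$A=f_x-\frac{f_uH_{ux}}{H_{uu}},\qquad B=-\frac{f_uf_u^*}{H_{uu}},\qquad W=-H_{xx}+\frac{H_{xu}H_{ux}}{H_{uu}} . \tag{10}$$

On boundary arcs, with the row vector $k=-C_x/C_u$,

$$A=f_x+f_uk,\qquad B=0,\qquad W=-\big(\tilde H_{xx}+\tilde H_{xu}k+k^*\tilde H_{ux}+\tilde H_{uu}k^*k\big). \tag{11}$$

It remains to satisfy the two terminal conditions in (6). These are $n+r$ equations of class $C^1$ in $(s,\nu,p)$. Put $\Gamma=(g+\nu^*\psi)_{xx}$, evaluated at $x(b)$. Their nominal Jacobian with respect to $(s,\nu)$ is

$$M=\begin{pmatrix}\psi_x\,y(b)&0\\ \eta(b)-\Gamma y(b)&-\psi_x^*\end{pmatrix}, \tag{12}$$

which is the matrix $M[b]$ of Maurer and Pesch. If $M$ is regular, the implicit function theorem gives $C^1$ solutions $s(p)$ and $\nu(p)$. Substituting $q=(s(p),p)$, we have proved the following.

**THEOREM 3.1** *Assume (A1)–(A3) and (SC), and let $M$ be regular. Then, for $p$ in a neighborhood $V$ of $p_0$, $BVP(p)$ has a solution $z(t,p)$, $\nu(p)$, $t_i(p)$ of class $C^1$ that equals the nominal one at $p_0$. The functions $u(t,p)$ and $\mu(t,p)$ are continuous, and they are $C^1$ for $t\neq t_i(p)$. On $[a,b]\times V$,*

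$$\dot\lambda=-\tilde H_x^*,\qquad \tilde H_u=0,\qquad C\le0,\qquad \mu\ge0,\qquad \mu C=0. \tag{13}$$

*The perturbed arcs stay in the open sets of (A1) and (A2), so these two assumptions hold for every $p\in V$.*

## 4. The Riccati equation and the rescaled constraint

In this section all coefficients are evaluated along the nominal extremal, and $Q$ is symmetric. The Riccati equation of (9) is

$$\dot Q+R(t,Q)=0,\qquad R(t,Q)=QA+A^*Q+QBQ-W. \tag{14}$$

We assume that it has a solution $Q_0$ on $[a,b]$ satisfying

$$\xi^*(\Gamma-Q_0(b))\xi\ge0\qquad\text{whenever }\psi_x\xi=0 . \tag{15}$$

We need two standard facts. Part (a) is the compactness argument behind the lemma of Finsler 1937.

**LEMMA 4.1**

*(a) Let $\alpha$ and $\beta$ be continuous on a compact space, with $\beta\ge0$ and with $\alpha>0$ wherever $\beta=0$. Then $\alpha+K\beta>0$ everywhere for all large $K$.*

*(b) There is $\varepsilon_0>0$ with the following property. Let $\hat R(t,Q)$ be symmetric and polynomial in $Q$, with coefficients piecewise continuous in $t$. Let $Q_b$ be symmetric, and suppose that*

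$$\varepsilon:=|Q_b-Q_0(b)|+\int_a^b\sup_{|Q-Q_0(t)|\le1}|\hat R(t,Q)-R(t,Q)|\,dt<\varepsilon_0 .$$

*Then $\dot Q+\hat R(t,Q)=0$, $Q(b)=Q_b$, has a symmetric solution on $[a,b]$.*

PROOF. (a) The open sets $\{\alpha+K\beta>0\}$ increase with $K$ and cover the space.

(b) Let $\Lambda$ be a Lipschitz constant of $R(t,\cdot)$ on the balls $|Q-Q_0(t)|\le1$, uniformly in $t$. Put $\varepsilon_0=e^{-\Lambda(b-a)}$, and solve backward from $b$. As long as the solution stays in these balls,

$$|Q(t)-Q_0(t)|\le\varepsilon+\Lambda\int_t^b|Q-Q_0|\,d\tau .$$

Gronwall's inequality bounds the left side by $\varepsilon/\varepsilon_0<1$. So the solution never leaves the balls, and it extends to $a$. ∎

**The Riccati equation as a minimum.** For $(\xi,v)\in\mathbb R^n\times\mathbb R$ put

$$\omega(t,Q;\xi,v)=\xi^*\tilde H_{xx}\xi+2v\tilde H_{ux}\xi+\tilde H_{uu}v^2+2\xi^*Q(f_x\xi+f_uv).$$

Formulas (10) and (11) say precisely that

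$$\xi^*R(t,Q)\xi=\begin{cases}\min_v\omega(t,Q;\xi,v)&\text{on interior arcs},\\ \omega(t,Q;\xi,k\xi)&\text{on boundary arcs}.\end{cases} \tag{16}$$

**Rescaling.** For $K>0$, the function $C_K=(e^{KC}-1)/K$ has the same sign as $C$. At a point where $\mu C=0$, the functions $\mu C_K$ and $\mu C$ have the same value and the same gradient in $(x,u)$. Their second differentials differ by $K\mu(C_x\xi+C_uv)^2$. Replacing $C$ by $C_K$ therefore turns $\omega$ into

$$\omega_K=\omega+K\mu\,(C_x\xi+C_uv)^2 . \tag{17}$$

The coefficient of $v^2$ in $\omega_K$ is

$$d_K(t)=\tilde H_{uu}+K\mu C_u^2 .$$

By (SC) and (A2), $\mu C_u^2$ vanishes only on the interior arcs, and there $\tilde H_{uu}>0$. Lemma 4.1(a) gives $K_0$ and $c>0$ such that $d_K\ge c$ on $[a,b]$ for all $K\ge K_0$.

For such $K$, define a symmetric matrix $R_K$ by

$$\xi^*R_K(t,Q)\xi=\min_v\omega_K(t,Q;\xi,v)\qquad\text{for all }t\in[a,b].$$

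The coefficients of $\omega_K$ are continuous, so $R_K$ is continuous, even at the junctions. On interior arcs $\mu=0$, and $R_K=R$ by (16). On boundary arcs, substitute $v=k\xi+w$ and put $\ell=\tilde H_{ux}+f_u^*Q+\tilde H_{uu}k$. Then (16) and (17) give

$$\omega_K=\xi^*R\xi+2w\,\ell\xi+d_Kw^2 .$$

Minimizing over $w$, we obtain

$$R_K=R-\frac{\ell^*\ell}{d_K}\qquad\text{on boundary arcs}. \tag{18}$$

The vector $\ell$ does not depend on $K$, and it is bounded for bounded $Q$. Moreover $0<1/d_K\le1/c$. As $K\to\infty$, we have $1/d_K(t)\to0$ at every point of a boundary arc other than a junction point. By dominated convergence, the quantity $\varepsilon$ of Lemma 4.1(b) tends to zero for the problem

$$\dot Q+R_K(t,Q)=\frac1K I,\qquad Q(b)=Q_0(b)-\frac1K I . \tag{19}$$

Fix $K\ge K_0$ so large that $\varepsilon<\varepsilon_0$. Then (19) has a solution $Q$ on $[a,b]$, which is $C^1$ because $R_K$ is continuous.

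By (19), the form $\xi^*\dot Q\xi+\omega_K$ is at least $|\xi|^2/K$. For $\xi=0$ it equals $d_Kv^2$. Hence it is positive definite.

By (15) and (19), $\Gamma-Q(b)$ is positive definite on $\ker\psi_x$. Lemma 4.1(a), applied on the unit sphere, shows that adding a large multiple of $\psi_x^*\psi_x$ makes it positive definite on $\mathbb R^n$. We record the result.

**THEOREM 4.2** *Assume (A1), (A2) and (SC), and let (14) have a symmetric solution $Q_0$ on $[a,b]$ satisfying (15). Then there are $K,\rho>0$ and a symmetric $C^1$ matrix function $Q$ on $[a,b]$, with $|Q(b)-Q_0(b)|<\varepsilon_0$, such that*

$$\xi^*\dot Q(t)\xi+\omega_K(t,Q(t);\xi,v)>0\qquad\text{for }t\in[a,b],\ (\xi,v)\ne0, \tag{20}$$

$$\Gamma-Q(b)+\rho\,\psi_x^*\psi_x\quad\text{is positive definite}. \tag{21}$$

## 5. Solution differentiability

We can now prove the main theorem. Conclusions (1) and (2), together with local minimality, form the theorem of Maurer and Pesch. The proof also gives the uniform estimate in (3).

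**THEOREM 5.1** *Let $(x_0,u_0)$ be feasible for $OC(p_0)$, have the arc structure of Section 2, and come from a solution of $BVP(p_0)$. Suppose that*

*(a) (A1)–(A4) hold;*

*(b) the strict complementarity condition (SC) holds;*

*(c) the Riccati equation (14) has a symmetric solution on $[a,b]$ satisfying (15);*

*(d) the matrix $M$ in (12) is regular.*

*Then there are a neighborhood $V$ of $p_0$, $C^1$ functions*

$$x,\lambda:[a,b]\times V\to\mathbb R^n,\qquad \nu:V\to\mathbb R^r,\qquad t_i:V\to\mathbb R,$$

*and a continuous function $u:[a,b]\times V\to\mathbb R$, of class $C^1$ for $t\ne t_i(p)$, with the following properties.*

*(1) At $p=p_0$ these functions equal $x_0,\lambda_0,\nu_0,t_i^0,u_0$.*

*(2) For every $p\in V$ they satisfy the SSC. That is, they give a feasible pair and solve $BVP(p)$ with $\mu\ge0$; (A1) and (A2) hold; and the Riccati equation (14) formed along this solution has a symmetric solution on $[a,b]$ satisfying the corresponding inequality (15).*

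*(3) For every $p\in V$, the pair $(\bar x,\bar u)=(x(\cdot,p),u(\cdot,p))$ is a strict local minimum of $OC(p)$. More precisely, there are $\gamma,\delta>0$, independent of $p$, such that*

$$J(x,u,p)\ge J(\bar x,\bar u,p)+\gamma\int_a^b\big(|x-\bar x|^2+|u-\bar u|^2\big)\,dt \tag{22}$$

*for every feasible pair $(x,u)$ with $\|x-\bar x\|_\infty+\|u-\bar u\|_\infty\le\delta$.*

PROOF. Take the family from Theorem 3.1, and take $K,\rho,Q$ from Theorem 4.2. The objects $K,\rho,Q$ stay fixed while $V$ is shrunk.

*Statements (1) and (2).* Theorem 3.1 gives everything except the assertion about the Riccati equation.

The matrices (10) and (11) formed at $p$ are uniformly bounded for $p$ near $p_0$. As $p\to p_0$, they converge to the nominal matrices at every $t\notin\{t_1^0,\dots,t_m^0\}$, and hence in $L^1$. Since $|Q(b)-Q_0(b)|<\varepsilon_0$, Lemma 4.1(b) shows that the Riccati equation at $p$ has a solution on $[a,b]$ with terminal value $Q(b)$.

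By continuity, (21) remains true when $\Gamma$ and $\psi_x$ are evaluated at $p$. Restricting it to the kernel of $\psi_x$ gives (15) at $p$.

*Statement (3).* A bar denotes the extremal belonging to $p$. With $\xi=x-\bar x(t)$, define

$$\begin{aligned}
S(t,x)&=\bar\lambda(t)^*\xi+\tfrac12\,\xi^*Q(t)\xi,\\
\Phi(t,x,u)&=L+S_t+S_xf+\bar\mu(t)\,C_K,\\
\Psi(x)&=g+\bar\nu^*\psi+\tfrac\rho2|\psi|^2-S(b,x).
\end{aligned}$$

For a feasible pair we have $S(a,x(a))=0$, $\psi=0$ and $\bar\mu C_K\le0$. Integrating $\frac d{dt}S(t,x(t))=S_t+S_xf$ therefore gives

$$J(x,u,p)\ge\Psi(x(b))+\int_a^b\Phi(t,x(t),u(t))\,dt, \tag{23}$$

with equality for $(\bar x,\bar u)$. It remains to minimize $\Phi$ and $\Psi$ locally, and neither minimization involves a constraint.

Written out,

$$\Phi=H(x,u,\bar\lambda,p)+\bar\mu C_K+\dot{\bar\lambda}^*\xi-\bar\lambda^*\dot{\bar x}+\xi^*Q\,(f-\dot{\bar x})+\tfrac12\,\xi^*\dot Q\xi .$$

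By (13), the gradient of $\Phi$ in $(x,u)$ vanishes at $(\bar x(t),\bar u(t))$. By (6), the gradient of $\Psi$ vanishes at $\bar x(b)$. For $p=p_0$, the Hessians at these points are the form in (20) and the matrix in (21), respectively.

Both Hessians are jointly continuous in $(t,x,u,p)$, and $[a,b]$ is compact. So there are $\gamma,\delta>0$ and a neighborhood $V$ such that, for $p\in V$ and all $t$, both Hessians are at least $2\gamma I$ within distance $\delta$ of these points. Taylor's formula now gives, within that distance,

$$\Phi(t,x,u)\ge\Phi(t,\bar x,\bar u)+\gamma\big(|x-\bar x|^2+|u-\bar u|^2\big),\qquad \Psi(x)\ge\Psi(\bar x(b)).$$

Inserting these inequalities into (23) proves (22). ∎

Assumption (A4) was not used; it already follows from (d).

The usual sensitivity formulas follow by differentiation. The function $z_p(\cdot,p_0)$ is continuous and satisfies $\dot z_p=F_zz_p+F_p$ on each arc, with $F=F_I$ or $F=F_B$, together with the linearization of (6). From (7),

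$$\frac{dt_i}{dp}(p_0)=-\frac{\sigma_zz_p+\sigma_p}{\sigma_z\dot z}\bigg|_{(t_i^0,\,p_0)} .$$

## 6. An example

This example shows the effect of the rescaling. It also shows that the hypotheses do not imply a strong local minimum. For $p$ near $p_0=1$, minimize

$$\int_{-2}^2\Big\{\tfrac12(4x^2-1)u^2+(x^2-p)u\Big\}\,dt$$

subject to $\dot x=1$, $x(-2)=-2$ and $u\le0$. Then $x(t)=t$, and

$$u_I=\frac{p-x^2}{4x^2-1}\quad\big(|x|>\tfrac12\big),\qquad u_B=0,\qquad \mu_B=p-x^2 .$$

The boundary arc is $[-\sqrt p,\sqrt p\,]$. Assumptions (A1), (A2) and (SC) are immediate, and (A4) is void. The derivative in (A3) is $\mp2/3$ at $t=\pm1$. Since $A=B=0$, we have $M=1$. Equation (14) is linear, and its solution with $Q_0(2)=0$ satisfies (15). So Theorem 5.1 applies.

Here $\tilde H_{uu}=4t^2-1$ is negative for $|t|<\frac12$, so the Legendre condition fails on part of the boundary arc. After rescaling, $d_K=4t^2-1+K(1-t^2)$ on $[-1,1]$, which is identically $3$ for $K=4$.

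On the other hand, changing the control to $-N$ on $[-\frac14,\frac14]$ leaves the state unchanged and sends the cost to $-\infty$ as $N\to\infty$. The minimum is therefore not a strong one.

## 7. Conclusion

For a scalar control and one mixed constraint, the theorem of Maurer and Pesch has been proved from the implicit function theorem, a Gronwall estimate and a Taylor expansion. The central point is (18). Under strict complementarity, the Riccati equation that takes the active constraint into account is the $L^1$ limit of ordinary Riccati equations for equivalent formulations of the same problem. One of these, solved at the nominal parameter, certifies the local optimality of all the extremals in the family.
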